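# The number of sensors needed to correct outliers in sparse source localization

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck and Pan proposed to locate a source from ranges containing outliers by minimizing the sum of absolute squared-range residuals. We ask how many sensors in $\mathbb{R}^n$ this model needs in order to recover every source exactly, when $k$ ranges are arbitrary and the others are exact. At least $4k+1$ sensors are needed, wherever they are placed. We show that exactly $4k+1$ suffice in the plane for every $k$, in $\mathbb{R}^3$ when $3$ divides $k$, and in dimensions up to five for all large $k$. From dimension 21 on, the constant 4 cannot be attained. For weighted residuals in $\mathbb{R}^3$, we show that the rotation-invariant design is not asymptotically optimal. This improves, by a small unspecified constant, Schneider's 1975 bound on the neighborliness of centrally symmetric $d$-polytopes with $2(d+4)$ vertices.

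**Keywords** Sparse source localization · Outliers · Exact recovery · Sensor placement · Centrally symmetric polytopes

## 1 Introduction

We study the *sparse source localization* problem

$$\text{(SSL)}\qquad \min_{\mathbf x\in\mathbb R^n}\ \sum_{i=1}^m w_i\left|\,\|\mathbf x-\mathbf a_i\|^2-d_i^2\right|,$$

where $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$ are sensors, $d_i\ge0$ is the range reported by sensor $i$, and the weights $w_i>0$ are fixed before the measurement. Beck and Pan [1] introduced the case $w_i=1$ as a robust alternative to the squared least squares model of Beck, Stoica and Li [2]. They solved it globally by branch and bound. In their experiments with one outlier and otherwise exact data, the optimal solution was often, but not always, the true source. This leaves the question of how many outliers the model can correct when the sensors are placed as well as possible. The answer limits every algorithm for (SSL), however fast.

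The question turns out to be one about $l_1$ regression. He, Jurečková, Koenker and Portnoy [9], Ellis and Morgenthaler [6], and Mizera and Müller [13] studied the number of corrupted responses that a *given* regression design tolerates. Their criterion is the null space condition of $l_1$ decoding; see also Candès and Tao [4]. To our knowledge, the fraction $1/4$ for fitting a straight line goes back to [6]. Giloni, Sengupta and Simonoff [7] computed weights that make a given design more robust.

When both the design and the weights are free, the problem is older. Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^N$, and let $\rho_N$ be the probability of the upper tail of $|u_1|$ that carries half of its mean. Then

$$\rho_2=\tfrac13,\qquad \rho_3=1-2^{-1/2},\qquad \rho_4=0.2763\ldots,\qquad \lim_{N\to\infty}\rho_N=0.2390\ldots.$$

With $N$ parameters, a design of uniformly distributed unit vectors asymptotically corrects a fraction $\rho_N$ of errors. We call this *Schneider's bound*, since Schneider [16] obtained these constants in the language of centrally symmetric polytopes. By a theorem of McMullen and Shephard [12], no design does better for $N=2$. Novik's survey [14] lists the exact values for $N\ge3$ as open. The constant $0.2390\ldots$ reappears in the work of Dwork, McSherry and Talwar [5], and Benyamini, Kroó and Pinkus [3] studied the corresponding quantity for subspaces of $L^1$. We are not aware of an earlier design that asymptotically beats $\rho_N$ for any fixed $N$.

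In this paper, $M_n(k)$ denotes the least number of sensors with which (SSL) corrects $k\geq1$ outliers when all weights equal one, and $W_n(k)$ denotes the same number for arbitrary weights. We prove two main results.

* **Equal weights.** We have $M_n(k)=4k+1$ for $n\le2$ and all $k$, for $n=3$ and $k$ divisible by 3, and for $n\le5$ and all sufficiently large $k$. The lower bound is a one-dimensional argument, which we do not regard as new. The new point is that it is attained exactly, in all directions at once. It is not attained for $n\ge21$ and large $k$.
* **Arbitrary weights.** We have $\limsup_k W_3(k)/k<1/\rho_4=3.618\ldots$. Thus Schneider's bound is not optimal for $N=4$. The improvement comes from a perturbation argument, and we do not estimate its size.

Two further facts concern the choice of model. A linear program corrects exactly as many outliers as (SSL), for every placement of the sensors. Also, for $n\ge2$ and equal weights, using another nonnegative convex loss that vanishes at zero, or another positive power of the range, still requires $4k$ sensors.

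Section 2 derives the recovery criterion. Section 3 treats equal weights and Sect. 4 treats arbitrary weights. The consequence for polytopes is drawn in Sect. 5.

**Notations** Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $S^{N-1}$ is the unit sphere of $\mathbb R^N$, with uniform probability measure $\sigma$. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

## 2 The model

**Definition 2.1** A model *corrects $k$ outliers* if every $\mathbf x^*\in\mathbb R^n$ is its unique global minimizer whenever $d_i=\|\mathbf x^*-\mathbf a_i\|$ for all but at most $k$ indices.

For comparison, $2k+n+1$ sensors in general position always determine the source. Indeed, two distinct sources that each fit all but $k$ ranges would have $n+1$ sensors on their bisecting hyperplane.

For an affine function $f:\mathbb R^n\to\mathbb R$ and a set $S\subseteq\{1,\dots,m\}$, put

$$\Delta(f,S)=\sum_{i\in S}w_i|f(\mathbf a_i)|-\sum_{i\notin S}w_i|f(\mathbf a_i)|.$$

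The null space condition mentioned above reads

$$(\mathrm C_k)\qquad \Delta(f,S)<0\quad\text{for every affine } f\not\equiv0\text{ and every } S \text{ with } |S|\le k.$$

Replacing $\|\mathbf x\|^2$ in (SSL) by a free variable gives a relaxation that can be written as a linear program:

$$\text{(LP)}\qquad\min_{\mathbf x,z}\ \sum_{i=1}^m w_i\left|z-2\mathbf a_i^T\mathbf x+\|\mathbf a_i\|^2-d_i^2\right|.$$

**Lemma 2.1** *The following are equivalent.*

1. *(SSL) corrects $k$ outliers.*
2. *Condition $(\mathrm C_k)$ holds.*
3. *For every source $\mathbf x^*$ and all data with at most $k$ outliers, $(\mathbf x^*,\|\mathbf x^*\|^2)$ is the unique solution of (LP).*

*Proof* (1)⇒(2). Let $|S|\le k$ and $f(\mathbf a)=\mathbf h^T\mathbf a+c$ with $\|\mathbf h\|=1$. Choose $\mathbf x^*$ with $f(\mathbf x^*)\ne0$, and let $\mathbf y=\mathbf x^*-2f(\mathbf x^*)\mathbf h$ be its mirror image. Then

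$$\|\mathbf y-\mathbf a\|^2-\|\mathbf x^*-\mathbf a\|^2=4f(\mathbf x^*)f(\mathbf a).$$

Let the sensors in $S$ report their distances to $\mathbf y$, and the others their distances to $\mathbf x^*$. The objective at $\mathbf x^*$ minus the objective at $\mathbf y$ is $4|f(\mathbf x^*)|\Delta(f,S)$, so $\Delta(f,S)<0$. By scaling, this covers all nonconstant $f$. For a nonzero linear function $\ell$ and small $\varepsilon>0$, the number $\Delta(1,S)$ is the average of $\Delta(1\pm\varepsilon\ell,S)$, so it is negative too.

(2)⇒(3). Let $e_i$ be the residuals at $(\mathbf x^*,\|\mathbf x^*\|^2)$. They vanish outside a set $S$ with $|S|\le k$. At any other point $(\mathbf x,z)$ the residuals are $e_i+f(\mathbf a_i)$, where

$$f(\mathbf a)=z-\|\mathbf x^*\|^2-2\mathbf a^T(\mathbf x-\mathbf x^*)$$

is not identically zero. By the triangle inequality, the objective increases by at least $-\Delta(f,S)>0$.

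(3)⇒(1). (SSL) is the restriction of (LP) to $z=\|\mathbf x\|^2$. □

*Remark* The proof shows that when $(\mathrm C_k)$ fails, suitable outliers defeat (SSL) at every source outside one hyperplane. Thus the lower bounds for (SSL) below are not caused by exceptional sources.

We record three consequences of the criterion.

* Condition $(\mathrm C_k)$ is open, by compactness of the set of normalized $f$. We may therefore allow coinciding sensors, since they can be separated afterwards.
* It is preserved by invertible affine maps and by deleting a coordinate. Hence $M_n(k)$ is nondecreasing in $n$.
* For $k\ge2$, deleting any two sensors from a configuration satisfying $(\mathrm C_k)$ leaves one satisfying $(\mathrm C_{k-1})$. To see this, add to $S$ the deleted sensor with the larger value of $w_i|f(\mathbf a_i)|$.

Next consider the more general model

$$\min_{\mathbf x\in\mathbb R^n}\ \sum_{i=1}^m w_i\,\varphi\big(\|\mathbf x-\mathbf a_i\|^p-d_i^p\big),\tag{2.1}$$

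where $p>0$ and $\varphi:\mathbb R\to[0,\infty)$ is convex with $\varphi(0)=0$. It includes the sum of absolute unsquared residuals.

**Lemma 2.2** *Let $n\ge2$ and $k\ge1$. If (2.1) corrects $k$ outliers, then the sensors lie in no hyperplane, and $\Delta(f,S)\le0$ for all affine $f$ and all $|S|\le k$.*

*Proof* Sensors in a hyperplane cannot distinguish a source from its mirror image, which gives the first claim.

Let $\psi(t)=\varphi(t)+\varphi(-t)$ and $\kappa=\lim_{t\downarrow0}\psi(t)/t$. Suppose that $\kappa=0$, so that $\varphi(t)=o(|t|)$. Since minimizers are unique, $\varphi(t_0)>0$ for some $t_0$. Take a distant source and corrupt $d_1$ so that the first residual at the source is $t_0$. A displacement of length $O(s)$ changes this residual to $(1-s)t_0$. By convexity, the first term decreases by at least $sw_1\varphi(t_0)$, while the others increase by $o(s)$. The source is then not a minimizer. Hence $\kappa>0$.

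For $\mathbf x\ne\mathbf y$ put $\delta_i=\|\mathbf x-\mathbf a_i\|^p-\|\mathbf y-\mathbf a_i\|^p$. Let the source be $\mathbf y$, and let the sensors in $S$ report their distances to $\mathbf x$. This gives

$$\sum_{i\in S}w_i\varphi(-\delta_i)<\sum_{i\notin S}w_i\varphi(\delta_i).$$

Exchanging $\mathbf x$ and $\mathbf y$ and adding, we get $\sum_{i\in S}w_i\psi(\delta_i)<\sum_{i\notin S}w_i\psi(\delta_i)$.

Let $f(\mathbf a)=\mathbf h^T\mathbf a+c$ with $\mathbf h\ne\mathbf 0$, and let $\mathbf z$ be a zero of $f$ that is not a sensor. Take $\mathbf x=\mathbf z+s\mathbf h$ and $\mathbf y=\mathbf z-s\mathbf h$, divide by $2p\kappa s$, and let $s\downarrow0$. The result is

$$\sum_{i\in S}w_i\|\mathbf z-\mathbf a_i\|^{p-2}|f(\mathbf a_i)|\le\sum_{i\notin S}w_i\|\mathbf z-\mathbf a_i\|^{p-2}|f(\mathbf a_i)|.$$

Since $n\ge2$, we can divide by $\|\mathbf z\|^{p-2}$ and send $\mathbf z$ to infinity within $\{f=0\}$. This gives $\Delta(f,S)\le0$. Constant functions follow by continuity. □

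## 3 The main result for equal weights

Throughout this section $w_i=1$ for all $i$.

### 3.1 The lower bound

Assume that $m\ge2k$. Fix a nonzero linear function $t$, and number the sensors so that the values $t_i=t(\mathbf a_i)$ are nondecreasing. Put

$$B=\{1,\dots,k\},\quad T=\{m-k+1,\dots,m\},\quad \alpha=t_k,\quad\beta=t_{m-k+1}.$$

Let $\epsilon_i=1$ for $i\in B\cup T$ and $\epsilon_i=-1$ otherwise. Checking signs gives $\Delta(t-\alpha,T)=\sum_i\epsilon_i(t_i-\alpha)$ and $\Delta(\beta-t,B)=\sum_i\epsilon_i(\beta-t_i)$. Therefore

$$\Delta(t-\alpha,T)+\Delta(\beta-t,B)=(4k-m)(\beta-\alpha).\tag{3.1}$$

**Lemma 3.1** *For all $n,k\ge1$ we have $M_n(k)\ge4k+1$. For $n\ge2$, every model (2.1) with equal weights needs at least $4k$ sensors to correct $k$ outliers.*

*Proof* In both cases the function $f=1$ gives $m\ge2k$. Under $(\mathrm C_k)$ the left side of (3.1) is negative, so $m>4k$.

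Under the conclusion of Lemma 2.2 it is nonpositive, and it suffices to show that $\alpha<\beta$. If $\alpha=\beta$, then $t-\alpha$ is nonzero at some sensor, and at no more than $2k-2$ sensors. Its $k$ largest absolute values then give $\Delta>0$, a contradiction. □

### 3.2 Configurations attaining the bound

By (3.1), a configuration of $4k+1$ sensors must be nearly tight in every direction. Approximating a good continuous distribution is therefore not enough by itself. We use central symmetry to handle the nearly tight inequalities exactly, and a sensor at the center to make them strict.

**Lemma 3.2** *Let $k\ge2$ and $\mathbf b_1,\dots,\mathbf b_{2k}\in\mathbb R^n$. For a unit vector $\mathbf h$, let $s_1\ge\dots\ge s_{2k}$ be the numbers $|\mathbf h^T\mathbf b_j|$ in decreasing order. Suppose that for every $\mathbf h$,*

$$\sum_{j=1}^{i}s_j<\sum_{j=k-i+1}^{k+2i}s_j\qquad\text{for all integers }1\le i\le k/2.\tag{3.2}$$

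*Then the $4k+1$ sensors $\mathbf 0,\pm\mathbf b_1,\dots,\pm\mathbf b_{2k}$ satisfy $(\mathrm C_k)$.*

*Proof* The condition is clear for constant $f$. Otherwise we may assume that $f(\mathbf a)=\mathbf h^T\mathbf a+c$ with $\|\mathbf h\|=1$ and $c\ge0$. The absolute values of $f$ at the sensors are $c$, the numbers $s_j+c$, and the numbers $|s_j-c|$. Half of their sum is

$$H=\frac c2+\sum_{j=1}^{2k}\max\{s_j,c\}.$$

We must show that the $k$ largest values add up to less than $H$.

Neither $c$ nor any $c-s_j$ exceeds any of the $2k$ numbers $s_j+c$. Also $s_j+c\ge s_j-c$. Hence the $k$ largest values can be taken to be $s_1+c,\dots,s_{k-i}+c$ and $s_1-c,\dots,s_i-c$ for some $0\le i\le k/2$. Their sum is

$$L=\sum_{j=1}^{k-i}s_j+\sum_{j=1}^is_j+(k-2i)c.$$

If $i\ge1$, then (3.2) gives

$$L<\sum_{j=1}^{k+2i}s_j+(k-2i)c\le H.$$

If $i=0$, then $L\le H-c/2$, which suffices when $c>0$. If $i=0$ and $c=0$, then $L\le H-s_{k+1}$. Here $s_{k+1}>0$, because (3.2) includes $s_1<s_k+s_{k+1}+s_{k+2}$. □

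**Lemma 3.3** *$M_2(k)\le4k+1$ for every $k\ge1$.*

*Proof* For $k\ge2$, take a regular $4k$-gon on the unit circle and its center. The $2k$ lines through opposite vertices are spaced at angles $\pi/(2k)$. At least $j$ of them make an angle of at most $j\pi/(4k)$ with $\mathbf h$, so $s_j\ge\cos(j\pi/(4k))$. For $1\le i\le k/2$ it follows that

$$\sum_{j=k-i+1}^{k+i}s_j\ge i\left(\cos\frac\pi4+\cos\frac{3\pi}8\right)>i\ge\sum_{j=1}^is_j,$$

and Lemma 3.2 applies.

For $k=1$, take a regular pentagon with vertices indexed cyclically. Every affine $f$ satisfies $\sum_{j=0}^4\cos(4\pi j/5)f(\mathbf a_{l+j})=0$ for each $l$. Hence

$$|f(\mathbf a_l)|\le\cos(\pi/5)\sum_{j\ne l}|f(\mathbf a_j)|.$$

The last sum is positive when $f\not\equiv0$, which proves $(\mathrm C_1)$. □

**Lemma 3.4** *$M_3(3r)\le12r+1$ for every integer $r\ge1$.*

*Proof* Let $\phi=(1+\sqrt5)/2$. Place one sensor at the origin and $r$ sensors at each vertex of the regular icosahedron formed by the cyclic permutations of $(0,\pm1,\pm\phi)$. Let $D(f)$ be the sum of the three largest values of $|f|$ at the twelve vertices, minus the sum of the other nine. Each of the six antipodal pairs contains a vertex with $|f|\ge|f(\mathbf 0)|$. Therefore

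$$\max_{|S|\le3r}\Delta(f,S)=rD(f)-|f(\mathbf 0)|.\tag{3.3}$$

Prescribing a weak sign for $f$ at each of the thirteen points defines a pointed polyhedral cone. On this cone, the left side of (3.3) is a maximum of linear functions of $f$. It thus suffices to show that (3.3) is negative on the extreme rays. These consist of functions vanishing at three affinely independent points among the thirteen.

There are four types of planes spanned by such points. In the table, exponents in parentheses denote multiplicities.

| Vertices in the plane $f=0$ | Number of planes | Absolute values at the vertices | $\lvert f(\mathbf 0)\rvert$ | $D(f)$ |
|---|---|---|---|---|
| Central rectangle | 15 | $\phi^{(4)},\ 1^{(4)},\ 0^{(4)}$ | $0$ | $2\phi-4$ |
| Five neighbors of a vertex | 12 | $\sqrt5+1,\ 2^{(5)},\ \sqrt5-1,\ 0^{(5)}$ | $1$ | $0$ |
| Face | 20 | $(2\phi+2)^{(3)},\ (2\phi)^{(3)},\ 2^{(3)},\ 0^{(3)}$ | $\phi+1$ | $0$ |
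| Large triangle parallel to a face | 20 | $(2\phi)^{(3)},\ 2^{(3)},\ (2\phi-2)^{(3)},\ 0^{(3)}$ | $\phi-1$ | $0$ |

The list is complete: it accounts for $15\cdot4+12\cdot10+20+20=\binom{12}{3}$ triples of vertices, and every plane spanned by the origin and two vertices is of the first type. In each row (3.3) is negative. □

**Lemma 3.5** *$M_5(k)\le4k+1$ for all sufficiently large $k$.*

*Proof* For $\mathbf u$ uniform on $S^4$ and any unit $\mathbf h$, the variable $|\mathbf h^T\mathbf u|$ has distribution function $(3s-s^3)/2$ on $[0,1]$. Its decreasing rearrangement $s(x)$, $0\le x\le1$, therefore satisfies

$$3s(x)=2(1-x)+s(x)^3.\tag{3.4}$$

Fix $0<y\le1/4$. With $e=1-s(x)$, equation (3.4) reads $2x=3e^2-e^3$, so $e\ge\sqrt{2x/3}$. Since $y\le8/27$, we obtain

$$\frac1y\int_0^ys(x)\,dx\le1-\frac23\sqrt{\frac{2y}3}\le1-y.\tag{3.5}$$

Let $\mu$ be the mean of $s$ on $[\frac12-y,\frac12+2y]$. Averaging (3.4) and using Jensen's inequality gives $3\mu\ge1-y+\mu^3$. In particular $\mu\ge1/4$, so

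$$\frac1y\int_{1/2-y}^{1/2+2y}s(x)\,dx=3\mu\ge1-y+\frac1{64}.\tag{3.6}$$

The sphere $S^4$ can be partitioned into $2k$ sets of equal measure and diameter $O(k^{-1/4})$; see [10]. Take $k$ so large that all diameters are at most $1/300$, and choose one point $\mathbf b_j$ in each set. The function equal to $|\mathbf h^T\mathbf b_j|$ on the $j$th set differs from $|\mathbf h^T\mathbf u|$ by at most $1/300$. The same bound then holds for the decreasing rearrangements:

$$|s_j-s(x)|\le\frac1{300}\qquad\text{for }\ \frac{j-1}{2k}<x<\frac j{2k}.$$

For $1\le i\le k/2$, apply (3.5) and (3.6) with $y=i/(2k)$. This gives

$$\frac1i\left(\sum_{j=k-i+1}^{k+2i}s_j-\sum_{j=1}^is_j\right)\ge\frac1{64}-\frac4{300}>0$$

for every $\mathbf h$, and Lemma 3.2 applies. □

We can now state the main result of this section.

**Theorem 3.1** *The equality $M_n(k)=4k+1$ holds in each of the following cases:*

1. *$n\le2$ and $k\ge1$;*
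2. *$n=3$ and $k$ is a positive multiple of 3;*
3. *$n\le5$ and $k\ge k_0$, where $k_0$ is an absolute constant.*

*In addition, $4k+1\le M_3(k)\le4k+5$ for every $k\ge1$.*

*Proof* Combine Lemmas 3.1 and 3.3–3.5 with monotonicity in $n$. For the last claim, delete two or four sensors from the configuration of Lemma 3.4. This gives $M_3(3r-1)\le12r-1$ and $M_3(3r-2)\le12r-3$. □

Some restriction on $k$ is necessary for $n\ge3$. A nonzero affine function vanishing at $n$ sensors shows that $M_n(k)\ge2k+n+1$, so $M_3(1)\ge6$.

*Example 3.1* The largest experiments in [1] use 13 sensors with $n=2$ or $n=3$. No placement of these sensors corrects four outliers. Three are corrected by a regular dodecagon with its center in the plane, and by a regular icosahedron with its center in space. By Lemma 2.1, one linear program then finds the source.

### 3.3 High dimensions

**Theorem 3.2** *There is an absolute constant $\varepsilon>0$ such that $M_n(k)\ge(4+\varepsilon)k$ for all $n\ge21$ and $k\ge1$.*

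*Proof* By monotonicity, take $n=21$. Suppose that $m=4k+e$ sensors satisfy $(\mathrm C_k)$. We know that $e\ge1$, and we may assume that $e\le k/1000$. Put $r=\lceil k/1000\rceil$, so that $r\le k/500$.

Choose a set $J$ of $m-r$ sensors whose covariance matrix has minimal determinant. This determinant is positive, since by $(\mathrm C_k)$ no hyperplane contains $m-k$ sensors. After an affine map, $J$ has mean zero and identity covariance. Some member of $J$ then has norm at least $\sqrt{21}$.

Every sensor outside $J$ also has norm at least $\sqrt{21}$. Otherwise, exchanging it with that member would bring the trace of the covariance below 21, and hence its determinant below one. (This is the exchange argument of Rousseeuw and Van Driessen [15].)

Since $\sqrt{21}>4.55$, a finite cover of $S^{20}$ by small caps gives a unit vector $\mathbf h$ and a set $P$ of $j$ sensors outside $J$ such that

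$$t(\mathbf a):=\mathbf h^T\mathbf a\le-4.55\ \text{ on }P,\qquad r/L\le j\le r,$$

where $L$ is an absolute constant.

Use the notation of (3.1) for this $t$, and let $\beta'=t_{m-k+j}\ge\beta$. At least $k-2r$ members of $J$ satisfy $t\le\alpha$, and at least $k-2r$ satisfy $t\ge\beta'$. As $\sum_{i\in J}t_i^2=|J|$,

$$\alpha_-^2+(\beta'_+)^2\le\frac m{k-2r}<4.02.$$

It follows that $\alpha>-3$, $\beta-\alpha<3$ and $\beta'-2\alpha\le\sqrt{5\cdot4.02}<4.5$. In particular, $P$ and $T$ are disjoint.

Form $S$ from $T$ by replacing its $j$ lowest members with $P$. Each replacement increases $|t-\alpha|$ by at least $(\alpha+4.55)-(\beta'-\alpha)>0.05$. Thus $(\mathrm C_k)$ and (3.1) give

$$0>\Delta(t-\alpha,S)+\Delta(\beta-t,B)\ge0.1j-3e.$$

Hence $e>j/30\ge k/(30000L)$. □

## 4 Weighted sensors in three-dimensional space

Associate with each weighted sensor the vector $\mathbf v_i=w_i(\mathbf a_i,1)\in\mathbb R^{n+1}$. Condition $(\mathrm C_k)$ becomes

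$$\sum_{i\in S}|\mathbf h^T\mathbf v_i|<\frac12\sum_{i=1}^m|\mathbf h^T\mathbf v_i|\qquad\text{for all }\mathbf h\in S^n,\ |S|\le k.\tag{4.1}$$

Conversely, every vector with nonzero last coordinate has the form $\pm w(\mathbf a,1)$, and signs do not affect (4.1). For $n=3$, Schneider's bound comes from spreading the $\mathbf v_i$ uniformly over $S^3$. We will perturb both their density and their lengths by a spherical harmonic of degree eight.

### 4.1 From distributions to sensors

**Lemma 4.1** *Let $\mathbf v$ be a bounded random vector in $\mathbb R^4$ whose last coordinate is almost surely nonzero. Let $\rho>0$, and let $\theta:S^3\to(0,1)$ be continuous. Suppose that*

$$\Phi(\mathbf h):=\rho\,\theta(\mathbf h)+\mathbb E\left[\big(|\mathbf h^T\mathbf v|-\theta(\mathbf h)\big)_+-\tfrac12|\mathbf h^T\mathbf v|\right]<0\tag{4.2}$$

*for all $\mathbf h\in S^3$. Then there is $\delta>0$ such that, for all large $m$, some $m$ weighted sensors in $\mathbb R^3$ satisfy $(\mathrm C_k)$ with $k=\lfloor(\rho+\delta)m\rfloor$.*

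*Proof* By compactness, $\Phi\le-2\delta$ for some $\delta>0$. Draw independent copies $\mathbf v_1,\mathbf v_2,\dots$ of $\mathbf v$. The expression in brackets is bounded and equicontinuous in $\mathbf h$. By the strong law of large numbers, its empirical means almost surely converge uniformly in $\mathbf h$.

For $|S|\le(\rho+\delta)m$, use $x\le\theta+(x-\theta)_+$ on the terms in $S$. This gives

$$\sum_{i\in S}|\mathbf h^T\mathbf v_i|-\frac12\sum_{i=1}^m|\mathbf h^T\mathbf v_i|\le m\big(\Phi(\mathbf h)+\delta\theta(\mathbf h)+o(1)\big)\le m(-\delta+o(1)),$$

so (4.1) holds for all large $m$. □

### 4.2 The multipliers

For $\mathbf u$ uniform on $S^3$ and a unit vector $\mathbf h$, the variable $t=|\mathbf h^T\mathbf u|$ has density $g(t)=\frac4\pi\sqrt{1-t^2}$ on $[0,1]$. Put

$$b=2^{-2/3},\qquad\tau=\sqrt{1-b}=0.6083\ldots.$$

Since $(1-\tau^2)^{3/2}=1/2$, the event $t>\tau$ carries half of the mean of $t$. Thus $\rho_4=\int_\tau^1g(t)\,dt$. Define

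$$I(t)=1_{\{t>\tau\}},\qquad K(t)=tI(t)-\frac t2,\qquad G(t)=(t-\tau)_+-\frac t2=K(t)-\tau I(t).$$

For $F\in\{I,K,G\}$ and a continuous function $X$ on $S^3$, let

$$(T_FX)(\mathbf h)=\int F(|\mathbf h^T\mathbf u|)X(\mathbf u)\,d\sigma(\mathbf u).$$

Let $(AX)(\mathbf h)$ be the mean of $X$ over $\{\mathbf u:|\mathbf h^T\mathbf u|=\tau\}$.

We use the Funk–Hecke theorem [8] in the following form, where $U_l$ is the Chebyshev polynomial of the second kind. On spherical harmonics of even degree $l$, the operator $A$ is multiplication by $U_l(\tau)/(l+1)\in[-1,1]$, and $T_F$ is multiplication by

$$\hat F_l=\frac1{l+1}\int_0^1F(t)U_l(t)g(t)\,dt.$$

In particular, $\hat I_0=\rho_4$, $\hat K_0=0$ and $\hat G_0=-\tau\rho_4$.

**Lemma 4.2**

1. *$\hat I_l\ne0$ for every even $l\ge2$.*
2. *$\hat K_8\neq0$, and the numbers $\eta=-\hat G_8/\hat K_8$ and $\zeta=\hat I_8/g(\tau)$ satisfy $0<\eta\tau<\zeta/3$.*

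*Proof* The differential equation of $U_l$ and its derivative can be written as

$$\big((1-t^2)^{3/2}U_l'\big)'=-l(l+2)(1-t^2)^{1/2}U_l,$$
$$\big((1-t^2)^{5/2}U_l''\big)'=-(l-1)(l+3)(1-t^2)^{3/2}U_l'.$$

Integrating once and twice gives, for $l\ge2$ and $0\le a\le1$,

$$\int_a^1U_l\,g\,dt=\frac{4(1-a^2)^{3/2}U_l'(a)}{\pi\, l(l+2)},\qquad \int_a^1(t-a)U_l\,g\,dt=\frac{4(1-a^2)^{5/2}U_l''(a)}{\pi\,(l-1)l(l+2)(l+3)}.\tag{4.3}$$

(1) By (4.3), we need $U_l'(\tau)\ne0$. Write $U_l'(t)=tQ(t^2)$, where $Q$ has integer coefficients. All roots of $U_l'$ are real, so all roots of $Q$ are real. The number $\tau^2$ is a root of the irreducible cubic $4(1-y)^3-1$, which has two nonreal roots. Hence $Q(\tau^2)\ne0$.

(2) We have $U_8(t)=256t^8-448t^6+240t^4-40t^2+1$. Substituting $\tau^2=1-b$ and $b^3=1/4$ into (4.3) gives

$$360\pi\hat I_8=U_8'(\tau)=\tau(3456b^2-1728b-272),$$
$$360\pi\hat G_8=\frac{bU_8''(\tau)-U_8''(0)}{77}=\frac{7472+112b-19008b^2}{77}.$$

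With $b=0.62996052\ldots$ and $b^2=0.39685026\ldots$, these equal $6.656\ldots$ and $-0.01005\ldots$. Since $\hat K_8=\hat G_8+\tau\hat I_8$, we get $360\pi\hat K_8=4.039\ldots$. Therefore

$$\eta\tau=0.00151\ldots,\qquad\zeta=\frac{U_8'(\tau)}{1440\sqrt b}=0.00582\ldots,$$

which proves the claim. □

### 4.3 The perturbation

The near cancellation in $\hat G_8$ is what makes degree eight useful. A change of density in this degree can be compensated, to first order, by a very small change of lengths. The second-order cost of that change is then smaller than the gain from letting the threshold $\theta$ depend on the direction.

**Theorem 4.1** *There is $\delta>0$ such that, for all sufficiently large $m$, (SSL) with suitable $m$ weighted sensors in $\mathbb R^3$ corrects $\lfloor(\rho_4+\delta)m\rfloor$ outliers. In particular,*

$$\limsup_{k\to\infty}\frac{W_3(k)}k<\frac1{\rho_4}.$$

*Proof* Let $Y$ be a real spherical harmonic of degree eight with $\int Y^2d\sigma=1$, and put $R=U_8(\tau)/9$. With $\eta$ and $\zeta$ from Lemma 4.2, define

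$$V=\eta^2\tau^2A(Y^2)-2\eta\tau\zeta R\,Y^2+\zeta^2Y^2,$$
$$\Psi=\eta\,T_K(Y^2)-\zeta\hat I_8Y^2+\tfrac12g(\tau)V.$$

Note that $V(\mathbf h)$ is the mean of $(\eta\tau Y(\mathbf u)-\zeta Y(\mathbf h))^2$ over $|\mathbf h^T\mathbf u|=\tau$.

Since $\hat K_0=0$, $\hat I_8=g(\tau)\zeta$ and $|R|\le1$, the mean of $\Psi$ over $S^3$ is

$$\bar\Psi=\tfrac12g(\tau)\big(\eta^2\tau^2-2\eta\tau\zeta R-\zeta^2\big)\le\tfrac12g(\tau)\zeta^2\left(\tfrac19+\tfrac23-1\right)<0.\tag{4.4}$$

The function $\Psi-\bar\Psi$ is a sum of harmonics of degrees $2,4,\dots,16$. By Lemma 4.2(1), there is another such sum $C$ with

$$\tau\,T_IC=\Psi-\bar\Psi.\tag{4.5}$$

For small $\varepsilon>0$, put

$$q=1+\varepsilon Y+\varepsilon^2C,\qquad r=1+\varepsilon\eta Y-\varepsilon^2C,\qquad\theta=\tau+\varepsilon\zeta Y.$$

Then $q$ is a probability density with respect to $\sigma$, $r>0$, and $0<\theta<1$. Let $\mathbf u$ have density $q$, and set $\mathbf v=r(\mathbf u)\mathbf u$. We expand the function $\Phi$ of (4.2) with $\rho=\rho_4$. All error terms below are uniform in $\mathbf h$.

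Write $t=|\mathbf h^T\mathbf u|$ and

$$e=(r(\mathbf u)-1)t-\varepsilon\zeta Y(\mathbf h),\qquad\Lambda(z,e)=(z+e)_+-z_+-e\,1_{\{z>0\}}.$$

Since $rt-\theta(\mathbf h)=t-\tau+e$, we have the identity

$$(rt-\theta(\mathbf h))_+-\tfrac12rt=G(t)+(r-1)K(t)-\varepsilon\zeta Y(\mathbf h)I(t)+\Lambda(t-\tau,e).\tag{4.6}$$

Integrate (4.6) against $q\,d\sigma$. As functions of $\mathbf h$, the first three terms give, respectively,

$$-\tau\rho_4+\varepsilon\hat G_8Y+\varepsilon^2T_GC,$$
$$\varepsilon\eta\hat K_8Y+\varepsilon^2\big(\eta T_K(Y^2)-T_KC\big)+O(\varepsilon^3),$$
$$-\varepsilon\zeta\rho_4Y-\varepsilon^2\zeta\hat I_8Y^2+O(\varepsilon^3).$$

For the fourth term, observe that $\Lambda(z,e)$ vanishes when $|z|>|e|$, is at most $|e|$ in absolute value, and is 1-Lipschitz in $e$. For fixed $e$, its integral over $z\in\mathbb R$ is $e^2/2$. Thus only a strip $|t-\tau|=O(\varepsilon)$ contributes.

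Write $\mathbf u=\pm t\mathbf h+\sqrt{1-t^2}\,\boldsymbol\omega$ with $\boldsymbol\omega$ a unit vector orthogonal to $\mathbf h$. Under $\sigma$, the sign, $t$ and $\boldsymbol\omega$ are independent. Let $\mathbf u_\tau$ be the point with the same sign and the same $\boldsymbol\omega$, but with $t=\tau$. In the strip,

$$q=1+O(\varepsilon),\qquad g(t)=g(\tau)+O(\varepsilon),\qquad e=\varepsilon\big(\eta\tau Y(\mathbf u_\tau)-\zeta Y(\mathbf h)\big)+O(\varepsilon^2).$$

Dropping these three errors changes the integrand by $O(\varepsilon^2)$ on a strip of width $O(\varepsilon)$. Integrating first in $t$, we obtain

$$\int\Lambda(t-\tau,e)\,q\,d\sigma=\tfrac12\varepsilon^2g(\tau)V(\mathbf h)+O(\varepsilon^3).$$

Now add the four contributions to $\rho_4\theta=\tau\rho_4+\varepsilon\zeta\rho_4Y$, and use $T_G-T_K=-\tau T_I$. The result is

$$\Phi=\varepsilon(\hat G_8+\eta\hat K_8)Y+\varepsilon^2(\Psi-\tau T_IC)+O(\varepsilon^3)=\varepsilon^2\bar\Psi+O(\varepsilon^3),$$

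by the choice of $\eta$ and by (4.5). By (4.4), $\Phi$ is negative on all of $S^3$ when $\varepsilon$ is small enough. Lemmas 4.1 and 2.1 complete the proof. □

## 5 Application to centrally symmetric polytopes

A centrally symmetric polytope is *$k$-neighborly* if any $k$ of its vertices, no two of them antipodal, form the vertex set of a face. Let $k(d,N)$ be the largest such $k$ among centrally symmetric $d$-polytopes with $2(d+N)$ vertices.

We use the transform of McMullen and Shephard [12], in the form stated by Linial and Novik [11, Lemma 3.1]. If $m$ vectors in $\mathbb R^N$ satisfy the inequalities (4.1) for all nonzero $\mathbf h$ and all sets $S$ of size $k$, then there is a $k$-neighborly centrally symmetric polytope of dimension $m-N$ with $2m$ vertices.

**Corollary 5.1** *With $\tau=\sqrt{1-2^{-2/3}}$,*

$$\liminf_{d\to\infty}\frac{k(d,4)}{d+4}>\rho_4=1-\frac2\pi\left(2^{-1/3}\tau+\arcsin\tau\right).$$

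*Proof* Apply the quoted lemma to the vectors of Theorem 4.1, with $m=d+4$. □

**Concluding remarks** In two and three dimensions, the model of [1] needs asymptotically twice as many sensors as are needed to determine the source. Fixed weights reduce this factor, but a different convex loss with equal weights does not.

Two questions remain open. First, the largest dimension in which $M_n(k)=4k+1$ for all large $k$ lies between 5 and 20. The proof of Lemma 3.5 stops at five because on $S^5$ the median of $|u_1|$ is below $1/3$, so (3.2) fails for $i=1$. Second, we have not determined the optimal fraction with weights. It exceeds $\rho_4$ in space, and we do not know whether it exceeds $\rho_3=1-2^{-1/2}$ in the plane.
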